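# How Many Spare Columns Does M-Matrix Preprocessing Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonnegative matrix can be made sparser, before it is factorized, by multiplying it by an inverse-positive matrix. Gillis does this with M-matrices and observes that they can get stuck. We ask whether they only lack room: we append spare columns holding mixtures of the data, and apply M-matrices repeatedly. We prove that simulating every inverse-positive preprocessing of $n$ columns takes $n-\Theta(\log n)$ spare columns. For matrices of rank $r\ge 3$, no spare column is ever needed if and only if $n>\binom{r}{\lfloor r/2\rfloor}$. For a natural model of random square matrices, $k$ spare columns can remove a fraction $k/n+o(1)$ of the nonzero entries and no more. As an application, implementing an $n$-state stochastic matrix by a continuous-time Markov chain takes $n-\Theta(\log n)$ hidden states in the worst case.

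## 1 Introduction

Let $M$ be an $m$-by-$n$ nonnegative matrix. An exact nonnegative matrix factorization (NMF) of size $r$ is an identity $M=UV$ with $U\in\mathbb R_+^{m\times r}$ and $V\in\mathbb R_+^{r\times n}$. To obtain fewer and sparser factorizations, Gillis [3] replaces $M$ by a sparser matrix $MQ\ge 0$, where $Q$ is *inverse-positive*, that is, $Q^{-1}\ge0$. Every NMF $UV$ of $MQ$ then gives the NMF $U(VQ^{-1})$ of $M$.

To keep the search tractable, he uses only nonsingular *M-matrices*. These are the matrices $Q=sI-B$ with $B\ge0$ and spectral radius $\rho(B)<s$, and the Neumann series shows that they are inverse-positive. His paper closes with an example, due to Ishteva, of what this restriction loses:

$$M=\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix}.$$

The inverse-positive matrix $M^{-1}$ turns $M$ into the identity, whereas M-matrices can only rescale its columns.

The obstruction disappears if we append half the sum of the three columns:

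$$\begin{pmatrix}0&1&1&1\\1&0&1&1\\1&1&0&1\end{pmatrix}\to\begin{pmatrix}0&1&1&1\\1&0&1&0\\1&1&0&0\end{pmatrix}\to\begin{pmatrix}0&0&0&1\\1&0&1&0\\1&1&0&0\end{pmatrix}\to\begin{pmatrix}0&0&0&1\\0&0&1&0\\0&1&0&0\end{pmatrix}.$$

Each arrow is a multiplication by an M-matrix. This suggests a question.

> How many spare columns make M-matrices as powerful as arbitrary inverse-positive matrices? Is one always enough?

Let $h(r,n)$ be the number of spare columns needed, in the worst case, to turn $UV$ into $U$ when $V$ is $r$-by-$n$ of rank $r$ (Definition 1). The question concerns the case $r=n$, where $V=Q^{-1}$. We prove that, for an absolute constant $C$,

$$r-C\log n\;\le\;h(r,n)\;\le\;\max\{0,\;r-\lceil\log_2 n\rceil\}. \tag{1.1}$$

In particular $h(n,n)=n-\Theta(\log n)$, so the number of columns must almost be doubled.

Throughout, $1\le r\le n$ and $n\ge2$. We write $[n]=\{1,\dots,n\}$, $e_i$ for the $i$th unit vector, and $\|X\|_0$ for the number of nonzero entries of $X$.

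### 1.1 Geometric Interpretation

Scale all nonzero columns to have sum one. The columns of $V$ then span a polytope inside the unit simplex of $\mathbb R^r$. Subtracting one column from another pushes a point away from another point, so the polytope grows. A mixture of columns adds a point without changing the polytope. We are asking how many points must be carried along in order to grow the polytope into the whole simplex. In the example, the triangle formed by the midpoints of the sides can grow only after it has been given a fourth point.

### 1.2 Earlier Work

The question does not seem to have been asked for NMF, but three lines of work are close to it.

- **Prime matrices.** Richman and Schneider [12] studied nonnegative matrices that have no nontrivial factorization into square nonnegative matrices. The example above is one of them. Primality shows that a spare column can be necessary, but not how many.

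- **Hidden states.** This is the closest work. Not every stochastic matrix arises from a continuous-time Markov chain, even with time-dependent rates [4]. Owen, Kolchinsky and Wolpert [11] showed that extra states remove the obstruction. One extra state suffices for a deterministic map, and $r-1$ suffice for a matrix of nonnegative rank $r$ [11, Theorem 8]. We know of no earlier example that needs two.

- **Spaces of factorizations.** For NMFs whose size equals the rank, Mond, Smith and van Straten [9] studied the topology of the solution set, and Krone and Kubjas [7] studied its isolated points. Our lower bound shows that the solution set can remain disconnected until the size is almost twice the rank.

### 1.3 Outline of the Paper

In Section 2, we define the model, prove the upper bound in (1.1), and determine when $h(r,n)=0$.

In Section 3, we give a topological obstruction and apply it to projective planes.

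In Section 4, we prove the lower bound in (1.1) and determine how much sparsity a given number of spare columns can produce on a random matrix.

In Section 5, we apply both bounds to Markov chains.

## 2 Preprocessing with Spare Columns

**Definition 1.** A *move* on a nonnegative matrix $X$ is one of the following.

- An *M-step* replaces $X$ by $XQ$, where $Q$ is a nonsingular M-matrix and $XQ\ge0$.
- A *fill* replaces a zero column of $X$ by a nonnegative combination of the other columns.

A matrix is *reachable from $M$ with $k$ spare columns* if finitely many moves produce it from $[M,\,0]$, where $0$ has $k$ columns. We let $h(r,n)$ be the least $k$ with the following property: for all $U\in\mathbb R_+^{m\times r}$ and all $V\in\mathbb R_+^{r\times n}$ of rank $r$, the matrix $[U,\,0]$ is reachable from $UV$ with $k$ spare columns, up to the order of its columns.

The number of moves is unlimited, and any column that becomes zero may be filled again. Moves preserve the column space. A sequence of moves from $V$ to $I_r$ can be multiplied on the left by $U$, so the worst case is $U=I_r$.

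Subtracting from one column a nonnegative combination of the others is an M-step whenever the result is nonnegative. Indeed, it has the form $Q=I-B$ with $B\ge0$ and $B^2=0$.

**Lemma 1.** *If $X\in\mathbb R_+^{r\times N}$ has rank $r$ and a zero column, then two moves replace that column by any given $x\in\mathbb R_+^r$.*

*Proof.* Write $x=Xb^+-Xb^-$, where $b^+,b^-\ge0$ vanish at the index of the zero column. Fill that column with $Xb^+$, and then subtract $Xb^-$. ∎

Let $\sigma(p)=\binom{p}{\lfloor p/2\rfloor}$. By Sperner's theorem [13], a family of subsets of $[p]$ in which no member contains another has at most $\sigma(p)$ members. The next lemma combines this with the subtraction that underlies the support condition for uniqueness of NMF [3, 8].

**Lemma 2.** *Suppose that some columns of $X\ge0$ are supported in $[p]$. Then subtractions among these columns can leave at most $\sigma(p)$ of them nonzero.*

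*Proof.* Let $x$ and $y$ be two of these columns, both nonzero, with the support of $x$ contained in that of $y$. Subtract from $y$ the largest multiple of $x$ that keeps it nonnegative. This decreases $\|X\|_0$, so it can be done only finitely often. When no such pair remains, Sperner's theorem applies. ∎

**Theorem 1.** *If $1\le d\le r$ and $\sigma(d)<n$, then $h(r,n)\le r-d$.*

*Proof.* Start from $[V,\,0]$ with $n+r-d$ columns. Say that a matrix is at *level* $p$ if $r-p$ of its columns are $e_{p+1},\dots,e_r$ and the other $n+p-d$ columns, called *active*, are supported in $[p]$. We start at level $r$ and must reach level $0$.

Suppose that at level $p\ge1$ some active column is zero. Replace it by $e_p$ using Lemma 1, and subtract multiples of $e_p$ from the other active columns to clear their $p$th entries. This reaches level $p-1$.

It remains to find a zero active column. While $p>d$, one of the spare columns is still unused. For $p\le d$, apply Lemma 2 to the active columns. Since $\sigma$ is strictly increasing on the positive integers, the number that stay nonzero is at most

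$$\sigma(p)\le\sigma(d)-(d-p)<n+p-d. \qquad ∎$$

Since $\sigma(d)\le2^{d-1}$, we may take $d=\min\{r,\lceil\log_2n\rceil\}$. This gives the upper bound in (1.1). The moves depend on $V$, so the theorem describes what M-matrices can express and is not an algorithm for finding an NMF.

**Corollary 1.** *For $3\le r\le n$, we have $h(r,n)=0$ if and only if $n>\sigma(r)$.*

*Proof.* If $n>\sigma(r)$, take $d=r$ in Theorem 1. Suppose that $n\le\sigma(r)$. The $\sigma(r)$ indicator vectors of the subsets of $[r]$ of size $\lceil r/2\rceil$ span $\mathbb R^r$. Let $V$ consist of $n$ of them, including a basis. No column support contains another, so an M-matrix $Q$ with $VQ\ge0$ is diagonal. Without spare columns, only rescalings of $V$ are therefore reachable, and none of them contains a unit vector. ∎

## 3 Paths of Factorizations

In this section, we show that a sequence of moves traces a continuous path of NMFs, and we give a criterion that excludes such paths.

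**Definition 2.** A *decomposition* of $V\in\mathbb R_+^{r\times n}$ with $N$ terms is a tuple $(Z_1,\dots,Z_N)$ of nonnegative matrices of rank at most one whose sum is $V$. We write $R_t$ and $C_t$ for the index sets of the nonzero rows and columns of $Z_t$. A *column decomposition* has $|C_t|\le1$ for all $t$, and a *row decomposition* has $|R_t|\le1$ for all $t$. We let $\kappa(V)$ be the least $N$ for which a continuous path of decompositions with $N$ terms joins a column decomposition to a row decomposition.

By nonnegativity, $V$ is positive on each rectangle $R_t\times C_t$.

**Lemma 3.** *Let $X$ be reachable from $V$ with $k$ spare columns. Then $V=XY$ for some $Y\ge0$ such that the decomposition $(X_{:t}Y_{t:})_{t\le n+k}$ is joined by a path to a column decomposition. In particular, if $V$ has rank $r$, then $\kappa(V)\le n+h(r,n)$.*

*Proof.* We use induction on the number of moves. For $X=[V,\,0]$, take $Y=[I_n,\,0]^T$.

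Consider an M-step with $Q=sI-B$. For $0\le\alpha\le1$, the matrix

$$Q_\alpha=(1-\alpha)I+\alpha Q=(1-\alpha+\alpha s)I-\alpha B$$

is a nonsingular M-matrix, and $XQ_\alpha\ge0$. This is the interpolation used in [3]. The factorizations $V=(XQ_\alpha)(Q_\alpha^{-1}Y)$ extend the path.

When column $t$ is filled, set row $t$ of $Y$ to zero. The $t$th term is zero before and after this change, so the decomposition stays the same.

Finally, if the nonzero columns of $X$ are unit vectors, the path ends at a row decomposition. ∎

**Definition 3.** Let $\ell\ge1$ and $a,b\ge0$ be integers. An *$\ell$-splitting* of a decomposition is a partition $[N]=\mathcal W\cup\mathcal T$ such that $|R_t|\le\ell$ for $t\in\mathcal W$ and $|C_t|\le\ell$ for $t\in\mathcal T$. We say that $V$ is *$(\ell,a,b)$-blocked* if

- every decomposition of $V$ has an $\ell$-splitting, and
- every such splitting satisfies $|\mathcal W|>a$ or $|\mathcal T|>b$.

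**Lemma 4.** *Let $V$ be $(\ell,a,b)$-blocked.*

1. *If a decomposition of $V$ with $N\le a+b$ terms is joined by a path to a column decomposition, then it has an $\ell$-splitting with $|\mathcal T|>b$.*
2. *Every nonnegative $V'$ sufficiently close to $V$ satisfies $\kappa(V')\ge a+b+1$.*

*Proof.* Fix $N\le a+b$. The decompositions of $V$ with $N$ terms form a compact set. Let $K_{\rm row}$ consist of those having an $\ell$-splitting with $|\mathcal W|>a$, and $K_{\rm col}$ of those having one with $|\mathcal T|>b$. These two sets cover all decompositions. They are closed, because having at most $\ell$ nonzero rows, or columns, is a closed condition.

They are also disjoint. Otherwise one decomposition would have a splitting with $|\mathcal W|>a$ and another with $|\mathcal W|<N-b\le a$. A term on which the two splittings disagree may be put in either class. Transferring such terms one at a time gives a splitting with $|\mathcal W|=a$ and $|\mathcal T|\le b$, which is impossible.

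A column decomposition has the splitting $\mathcal W=\emptyset$, so it lies in $K_{\rm col}$. Likewise, row decompositions lie in $K_{\rm row}$. A path cannot leave $K_{\rm col}$, which proves the first claim.

Choose disjoint open sets $O_{\rm row}\supseteq K_{\rm row}$ and $O_{\rm col}\supseteq K_{\rm col}$. For $V'$ close enough to $V$, all decompositions of $V'$ with $N$ terms lie in $O_{\rm row}\cup O_{\rm col}$, the row decompositions lie in $O_{\rm row}$, and the column decompositions lie in $O_{\rm col}$. Indeed, a sequence of exceptions with $V'\to V$ would be bounded, and any of its limit points would be an exception for $V$. So no path joins a column decomposition of $V'$ to a row decomposition. There are only finitely many $N\le a+b$, which proves the second claim. ∎

**Example 1 (Projective planes).** Let $V$ be the point-line incidence matrix of a projective plane of order $q$, so that $n=q^2+q+1$. It has no positive 2-by-2 submatrix, hence every decomposition has a 1-splitting. A 1-splitting with $|\mathcal W|\le a$ and $|\mathcal T|\le b$ leaves an $(n-a)$-by-$(n-b)$ submatrix of zeros.

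All row and column sums of $V$ equal $q+1$, and its other singular values equal $\sqrt q$. In particular, $V$ is nonsingular. If $V$ vanishes on $P\times L$ with $|P|=|L|=g$, then

$$0=\mathbf 1_P^TV\mathbf 1_L\ge (q+1)g^2/n-g\sqrt q,$$

so $g<n^{3/4}$. By Lemmas 3 and 4, turning $V$ into the identity needs at least $n-2\lceil n^{3/4}\rceil+1$ spare columns.

In the Fano plane, exactly two lines avoid any two given points. Its matrix is thus $(1,5,4)$-blocked and needs three spare columns. Since $\sigma(4)=6<7$, Theorem 1 is attained here: $h(7,7)=3$.

**Remark 1.** The use of matrices without positive 2-by-2 submatrices goes back to Nechiporuk's lower bound for monotone circuits [10]. For such matrices, our argument amounts to changing one vertex cover of a bipartite graph into another, a reconfiguration problem in the sense of [6].

## 4 Lower Bounds from Random Matrices

Matrices without positive 2-by-2 submatrices have zero submatrices that are too large to give (1.1). We therefore turn to dense patterns, where a single term can serve several rows and several columns. In this section, we show that:

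- generic matrices with a random pattern are nevertheless blocked (Lemma 8);
- this gives the lower bound in (1.1) (Theorem 2);
- on such matrices, each spare column can do little more than clear one row (Theorem 3).

We fix

$$w=\lceil2500\ln n\rceil,\qquad g=3000\,w,$$

and make no attempt to optimize these constants.

### 4.1 The Number of Spare Columns

The *pattern* of $V$ is the 0/1 matrix $G$ with the same support. We call $G$ *typical* if it has the following two properties.

**(T1)** Every $w$-by-$w$ submatrix of $G$ contains at least $0.22\,w^2$ ones.

**(T2)** For any $w$ disjoint pairs of rows $\{i_s,i'_s\}$ and any set $L$ of $w$ columns,
$$\sum_{s=1}^w\sum_{j\in L}G_{i_sj}G_{i'_sj}\le0.1\,w^2,$$
and the same holds for $G^T$.

**Lemma 5.** *Let the entries of $G\in\{0,1\}^{r\times n}$ be independent, each equal to one with probability $1/4$. Then $G$ is typical with probability at least $1-3n^{-w}$.*

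*Proof.* There are at most $3n^{3w}$ conditions. Each concerns a sum of $w^2$ independent Bernoulli variables, of mean $1/4$ in (T1) and $1/16$ in (T2). It fails only if the sum deviates from its mean by at least $0.03\,w^2$ in a specified direction. By Hoeffding's inequality [5], this has probability at most $\exp(-0.0018\,w^2)\le n^{-4w}$. ∎

We call $V$ *generic* if its nonzero entries are algebraically independent over $\mathbb Q$. The next lemma is a parameter count of the kind used for generic polygons in [2]. We write $\mu(R)=\sum_{i\in R}\mu_i$, and take a maximum over the empty set to be zero.

**Lemma 6.** *Let $V$ be generic with pattern $G$. For every decomposition of $V$ and all $\mu\in\mathbb R_+^r$ and $\nu\in\mathbb R_+^n$,*

$$\sum_{i,j}\mu_i\nu_jG_{ij}\;\le\;\sum_t\Big(\mu(R_t)\max_{j\in C_t}\nu_j+\nu(C_t)\max_{i\in R_t}\mu_i\Big). \tag{4.1}$$

*Proof.* First let $\mu$ and $\nu$ be the indicator vectors of sets $P$ and $L$. If $Z_t$ is nonzero on $P\times L$, then its entries there are polynomials in $|R_t\cap P|+|C_t\cap L|$ real numbers. The right side of (4.1) therefore bounds the transcendence degree of the entries of $V$ on $P\times L$, and the left side equals that degree.

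In general, apply this case to $P=\{i:\mu_i>x\}$ and $L=\{j:\nu_j>y\}$, and integrate over $x,y>0$. ∎

We will choose weights that violate (4.1). A term that uses two rows is confined to their common support, which is usually a quarter of the support of either row. If $\mathcal W$ has fewer terms than there are rows, we can concentrate $\mu$ on rows where every term of $\mathcal W$ suffers this loss. The weights must also be spread out, so that a few exceptional rows cannot cancel the loss. The next lemma achieves both, and is proved in Appendix A.

**Lemma 7.** *Let $p\ge1$ be an integer, and let $(R_t)_{t\in\mathcal W}$ be a family of at most $r-3p$ subsets of $[r]$. There exist a probability vector $\mu\in\mathbb R_+^r$ and weights $\pi_t(e)\ge0$ on the two-element subsets $e\subseteq R_t$ such that, with $\omega_t=\sum_e\pi_t(e)$,*

1. *$\max_{i\in R_t}\mu_i\le\omega_t$ for every $t$, and $\sum_t\omega_t\le1$;*
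2. *$\mu_i+\sum_t\sum_{e\ni i}\pi_t(e)\le2/p$ for every $i\in[r]$.*

**Lemma 8.** *If $r\ge g$, then every generic $V\in\mathbb R_+^{r\times n}$ with a typical pattern is $(2w,\,r-g,\,n-g)$-blocked.*

*Proof.* By (T2), $V$ has no positive $2w$-by-$w$ submatrix. Hence every decomposition has a $2w$-splitting. Suppose that one of them has $|\mathcal W|\le r-g$ and $|\mathcal T|\le n-g$.

Apply Lemma 7 with $p=1000w$ to $(R_t)_{t\in\mathcal W}$, obtaining $\mu$, $\pi_t$ and $\omega_t$. Apply it also to $(C_t)_{t\in\mathcal T}$, obtaining a probability vector $\nu$ on the columns. All entries of $\mu$ and $\nu$ are at most $1/(500w)$. A probability vector with entries at most $1/w$ is a convex combination of uniform distributions on $w$-element sets. By (T1), the left side of (4.1) is therefore at least $0.22$.

We now bound the contribution of $\mathcal W$ to the right side. For $t\in\mathcal W$ we have $\mu(R_t)\le2w\,\omega_t$, so

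$$\sum_{t\in\mathcal W}\mu(R_t)\max_{j\in C_t}\nu_j\le\frac{2w}{500w}=0.004.$$

For a pair of rows $e=\{i,i'\}$, put $c(e)=\sum_j\nu_jG_{ij}G_{i'j}\le1$, and call $e$ *heavy* if $c(e)>0.1$. By (T2) and the convex decomposition of $\nu$, there do not exist $w$ disjoint heavy pairs. Taking a maximal family of disjoint heavy pairs, we find fewer than $2w$ rows that together meet every heavy pair. By part 2 of Lemma 7, the sum of $\pi_t(e)$ over all $t$ and all heavy $e$ is then at most $2w/(500w)=0.004$.

If $e\subseteq R_t$, then $\nu(C_t)\le c(e)$, because $G$ equals one on $R_t\times C_t$. Consequently,

$$\sum_{t\in\mathcal W}\nu(C_t)\max_{i\in R_t}\mu_i\le\sum_{t\in\mathcal W}\sum_e\pi_t(e)\,c(e)\le0.1+0.004.$$

Thus $\mathcal W$ contributes at most $0.108$. The same argument with rows and columns exchanged applies to $\mathcal T$. Inequality (4.1) now gives $0.22\le0.216$, a contradiction. ∎

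**Theorem 2.** *There is a nonempty open set of positive $r$-by-$n$ matrices $V$ of rank $r$ on which $\kappa(V)\ge n+r-2g$. Consequently, $h(r,n)\ge r-2g$.*

*Proof.* If $r<g$, the claim is immediate, since a column decomposition of a positive matrix has at least $n$ terms. Otherwise, Lemmas 5 and 8 give a $(2w,r-g,n-g)$-blocked matrix. By Lemma 4, the bound holds for all nearby nonnegative matrices, and these include an open set of positive matrices of rank $r$. The last claim follows from Lemma 3. ∎

Since $g=O(\log n)$, this completes the proof of (1.1).

**Remark 2.** The open set contains rational matrices, so the examples need neither zeros nor transcendental entries. For $r=n$, the theorem also says that the trivial factorizations $V=VI$ and $V=IV$ cannot be joined by any path of NMFs of size less than $2n-2g$.

### 4.2 Sparsity with Fewer Spare Columns

The objective in [3] is to minimize the number of nonzero entries. If $M\ge0$ is square and nonsingular, the inverse-positive matrix $M^{-1}$ brings this number down to $n$. We now determine what M-matrices achieve. Let $s_k(M)$ be the number of nonzero entries of $M$ outside its $k$ densest rows.

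**Theorem 3.** *Let $M$ be an $n$-by-$n$ matrix with independent entries, each zero with probability $3/4$ and otherwise uniform on $[0,1]$. With probability tending to one, the following holds for all $0\le k\le n$: the minimum of $\|X\|_0$ over the matrices reachable from $M$ with $k$ spare columns is*

$$s_k(M)+O(n\log n)=\Big(1-\frac kn+o(1)\Big)\|M\|_0 .$$

*Proof.* The matrix $M$ is almost surely generic. With probability tending to one, its pattern is typical, every row has $(1/4+o(1))n$ nonzero entries, and the pattern contains a permutation matrix [1]. The row counts give the displayed equality. The permutation and genericity together imply that $M$ is nonsingular.

For the upper bound, use Lemma 1 to insert the unit vectors of the $k$ densest rows, and clear those rows in the original columns. This leaves $s_k(M)+k$ nonzero entries.

For the lower bound, we may assume $k\le n-2g$, since otherwise $s_k(M)\le2gn$. Let $X$ be reachable, and consider the decomposition given by Lemma 3. It satisfies $\sum_t|R_t|\le\|X\|_0$. By Lemmas 4 and 8, it has a $2w$-splitting with $|\mathcal T|>n-g$, and hence with $|\mathcal W|<k+g$.

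Join each $t\in\mathcal W$ to the rows in $R_t$. By König's theorem, this bipartite graph has a vertex cover and a matching of the same size. Write the cover as $\mathcal W_0\cup A$, where $\mathcal W_0\subseteq\mathcal W$ and $A\subseteq[n]$. Then:

- $|\mathcal W_0|+|A|\le|\mathcal W|$;
- $R_t\subseteq A$ for every $t\in\mathcal W\setminus\mathcal W_0$;
- the terms $t\in\mathcal W_0$ are matched to distinct rows $i(t)\in R_t\setminus A$.

Apply (4.1) with $\mu$ the indicator vector of $[n]\setminus A$ and $\nu$ the all-ones vector. Since $|C_t|\le\|M_{i(t):}\|_0$ for $t\in\mathcal W_0$, we obtain

$$\sum_{i\notin A}\|M_{i:}\|_0\le\|X\|_0+\sum_{t\in\mathcal W_0}\|M_{i(t):}\|_0+2w|\mathcal T|.$$

The rows in $A$ and the rows $i(t)$ number fewer than $k+g$, and $|\mathcal T|\le2n$. Therefore

$$\|X\|_0\ge s_{k+g}(M)-4wn\ge s_k(M)-(g+4w)n. \qquad ∎$$

## 5 Application to Markov Chains

In this section, stochastic means column stochastic. A stochastic matrix $T$ is *embeddable* if there is a continuous family of stochastic matrices $T(t,s)$, for $0\le s\le t\le1$, with

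$$T(s,s)=I,\qquad T(u,t)\,T(t,s)=T(u,s),\qquad T(1,0)=T.$$

Products of embeddable matrices are embeddable.

We say that an $n$-by-$n$ stochastic matrix $S$ can be *implemented with $k$ hidden states* if it is the leading block of a limit of embeddable matrices of order $n+k$. The bound $r-1$ of [11] is proved for a stronger notion, which also asks for vanishing entropy production. Our lower bound thus applies to that notion too. Our upper bound makes no claim about entropy production.

**Theorem 4.**

1. *If $1\le d\le r$ and $\sigma(d)<n$, then every $n$-by-$n$ stochastic matrix of nonnegative rank at most $r$ can be implemented with $r-d$ hidden states.*
2. *Some $n$-by-$n$ stochastic matrix of nonnegative rank $r$ needs at least $r-2g$ hidden states.*

*In particular, the worst case over all $n$-by-$n$ stochastic matrices is $n-\Theta(\log n)$.*

*Proof.* For part 1, let $N=n+r-d$. Note that $N>r$, because $d\le\sigma(d)<n$. Call a nonnegative $N$-by-$N$ matrix *elementary* if it differs from the identity in at most one entry. Let $\mathcal G$ be the set of products of elementary matrices. It is closed under transposition.

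We first show that every $V\in\mathbb R_+^{r\times n}$ is the leading block of a matrix in $\mathcal G$. Run the procedure of Theorem 1, but insert each $e_p$ directly, so that no assumption on the rank is needed. Every step $X\to X'$ either inserts a column or subtracts a multiple of one column from another. In both cases $X=X'E$ with $E$ elementary. The procedure ends at a column permutation of $[I_r,\,0]$. A column can be moved into the place of a zero column by one addition and one scaling by zero. Since $N>r$, such transfers produce every column permutation of $[I_r,\,0]$. Hence $[V,\,0]=[I_r,\,0]E$ for some $E\in\mathcal G$, as claimed.

Now let $S=UV$ be an NMF of size $r$. Choose $E,F\in\mathcal G$ with leading blocks $V$ and $U^T$, and put $J_p=\operatorname{diag}(I_p,0)\in\mathcal G$. The first $n$ columns of $J_nF^TJ_rE$ consist of $S$ above a block of zeros.

Write this matrix as a product of elementary matrices, and replace each zero diagonal entry of a factor by $\varepsilon>0$. Call the resulting factors $E_1,\dots,E_q$. Let $D_0=I$, and let $D_i$ be the diagonal matrix of the column sums of $E_1\cdots E_i$. Each matrix $D_{i-1}E_iD_i^{-1}$ is stochastic, has a positive diagonal, and has at most one nonzero off-diagonal entry. It is therefore the exponential of a rate matrix with at most one transition, and so it is embeddable. The product of these matrices, $E_1\cdots E_qD_q^{-1}$, is then embeddable. Its leading block tends to $S$ as $\varepsilon\to0$, and a convergent subsequence gives the required limit.

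For part 2, take $V$ in the open set of Theorem 2. Positive column scalings do not change $\kappa$, so we may assume that the columns of $V$ sum to one and that $\kappa\ge n+r-2g$ near $V$. Obtain $S$ by appending $n-r$ zero rows to $V$. Its nonnegative rank is $r$.

Suppose that $S$ can be implemented with $k$ hidden states. Then some embeddable matrix $T$ of order $n+k$ has a leading $r$-by-$n$ block $V'$ with $\kappa(V')\ge n+r-2g$. Let $X(t)$ consist of the first $r$ rows of $T(1,t)$, and $Y(t)$ of the first $n$ columns of $T(t,0)$. Then $V'=X(t)Y(t)$ for all $t$, with $Y(0)=[I_n,\,0]^T$ and $X(1)=[I_r,\,0]$. This is a path from a column decomposition to a row decomposition, so $n+k\ge\kappa(V')$. ∎

**Example 2.** Let $S$ be the incidence matrix of the Fano plane divided by three, which sends each line to a uniformly random point on it. By Example 1 and the proof above, $S$ needs exactly three hidden states.

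## 6 Conclusion and Further Research

One spare column repairs the example with which [3] ends, but in general the gap between M-matrices and inverse-positive matrices is almost as wide as it could be. We showed that:

- closing the gap takes $n-\Theta(\log n)$ spare columns;
- in rank $r\ge3$, spare columns become unnecessary exactly when $n>\binom r{\lfloor r/2\rfloor}$;
- on the random matrices of Theorem 3, the attainable sparsity grows only linearly with the number of spare columns.

We have not determined the constant in front of $\log n$. Theorem 1 is exact for the Fano plane and at the threshold of Corollary 1, but we do not know whether $n-h(n,n)$ is asymptotic to $\log_2n$. It would also be interesting to find explicit matrices that need $n-O(\log n)$ spare columns, since Example 1 gives only $n-O(n^{3/4})$.

## Appendix A: Proof of Lemma 7

Call a set $P\subseteq[r]$ *deficient* if fewer than $|P|$ members of the family $(R_t)_{t\in\mathcal W}$ meet it. Let $P$ be a deficient set that is minimal under inclusion. Then every $R_t$ that meets $P$ does so in at least two elements. Indeed, if $R_t\cap P=\{i\}$, then $P\setminus\{i\}$ would still be deficient.

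We start with all weights equal to zero and increase them in $p$ rounds. The *load* of $i\in[r]$ is

$$\mu_i+\sum_t\sum_{e\ni i}\pi_t(e).$$

Each round will add less than three to the total load. At the start of any round, fewer than $3p$ elements therefore have load greater than one. The remaining elements number more than $r-3p\ge|\mathcal W|$, so they form a deficient set. Choose a minimal deficient subset $P$ of this set, and update the weights as follows.

- Add $1/|P|$ to $\mu_i$ for every $i\in P$.
- For every $t$ such that $R_t$ meets $P$, choose a pair $e\subseteq R_t\cap P$ and add $1/|P|$ to $\pi_t(e)$.

At most $|P|-1$ pairs are chosen in the round. Hence $\sum_i\mu_i$ grows by one, $\sum_t\omega_t$ grows by less than one, and the total load grows by less than three.

Only the loads of elements of $P$ change. Each of them was at most one, and grows by at most $(1+(|P|-1))/|P|=1$. So no load ever exceeds two.

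Finally, if $\mu_i$ grows for some $i\in R_t$, then $R_t$ meets $P$, and $\omega_t$ grows by the same amount. Thus $\max_{i\in R_t}\mu_i\le\omega_t$ holds throughout.

After the $p$ rounds, dividing all weights by $p$ gives the lemma. ∎
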